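# Superposition Policy Elimination: optimal regret for convex policy classes under $L_1$ entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Policy Elimination algorithm of Bibaut, Chambaz and van der Laan (2020) works with a convex policy class whose entropy is measured in supremum norm. Convexity serves there only to produce an exploration policy. We ask whether it also has statistical value, and find that it allows the supremum norm to be replaced by the $L_1$ norm.

Against a convex class with $L_1$ bracketing entropy $O(u^{-p})$ under the unknown context distribution, we obtain regret $\widetilde O(T^{\frac12\vee\frac p{p+1}})$ with high probability. This rate cannot be improved even under full information. Without convexity the optimal exponent is $\frac{p+1}{p+2}$, so some Donsker classes do not admit $\sqrt T$ regret.

The main tool is a new exploration theorem: a convex class contains a policy $g$ such that ignoring pointwise errors of order $rg$ divides the entropy by $r$, up to a logarithm. Our algorithm is not oracle-efficient.

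## 1 Introduction

A contextual bandit learner is shown a context, picks one of $K$ actions, and sees the reward of that action only. Its regret compares its total reward with that of the best policy in a class $\mathcal F$. For nonparametric classes, regret is bounded through entropy, the logarithm of the number of balls or brackets of size $u$ needed to cover $\mathcal F$. We say that the *entropy exponent* is $p$ if this quantity is $O(u^{-p})$.

The norm in which size is measured matters. Under full information, a norm that averages over contexts is enough. Under bandit feedback, two policies that are close on average may differ exactly where the learner seldom explores, and importance weighting magnifies the difference.

Bibaut, Chambaz and van der Laan (2020), henceforth BCL, give one algorithm for each kind of norm. Generalized Policy Elimination (GPE) reaches $\widetilde O(\sqrt T)$ regret when $p<1$ in supremum norm. Their $\varepsilon$-greedy algorithm needs only $L_2$ bracketing entropy, but its analysis stops at $T^{2/3}$. The supremum norm is a serious restriction, since a class containing all step functions has infinite entropy in it.

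GPE also relies on convexity of $\mathcal F$, to ensure that an exploration policy exists in the class and can be computed. This looks like a mere convenience, because a class and its convex hull have the same best value. We ask whether convexity changes the regret attainable under a given entropy bound. Under $L_1$ entropy it does, for every $p$: it removes the entire polynomial price of bandit feedback.

| Method | Class | Entropy | Exponent of $T$ |
|---|---|---|---|
| GPE (BCL, Theorem 1) | convex | supremum norm | $\frac12\vee(1-\frac1{2p})$ |
| Foster and Krishnamurthy (2018) | any | sequential supremum norm | $\frac{p+2}{p+4}\vee\frac p{p+1}$ |
| $\varepsilon$-greedy (BCL, proof of Theorem 4) | any | $L_2$ bracketing | $\frac23\vee\frac p{p+1}$ |
| Exp4 on a net | any | $L_1$ bracketing | $\frac{p+1}{p+2}$, **optimal by Theorem 4** |
| **Theorem 2** | convex | $L_1$ bracketing | $\frac12\vee\frac p{p+1}$, **optimal by Theorem 3** |

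*Table 1: Regret exponent as a function of the entropy exponent, up to logarithmic factors.*

### 1.1 Previous work

**Finite classes.** Exp4 (Auer et al., 2002) has regret $O(\sqrt{KT\log|\mathcal F|})$. Dudík et al. (2011) introduced policy elimination, with an exploration policy that bounds the importance sampling variance of every remaining candidate. Agarwal et al. (2014) obtained the same control with few oracle calls.

**Supremum norms.** Cesa-Bianchi et al. (2017) and Foster and Krishnamurthy (2018) brought chaining to partial feedback, and BCL combined it with elimination. Girard et al. (2026) prove faster rates under a low-noise condition, using the supremum-norm entropy of the log-policies.

**Average norms.** Bibaut et al. (2021) bound the risk of importance-weighted policy learning under $L_2$ bracketing entropy. Their bounds involve the inverse of the smallest action probability. Paying for such a floor leads back to the $\varepsilon$-greedy rate.

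**Convexity and changes of density.** Hu, Simchi-Levi and Azizan (2025) combine convexity and entropy for classes of regression models in constrained contextual bandits. We assume no model for the rewards. Our exploration theorem is closer in spirit to the changes of density for finite-dimensional subspaces of $L_1$ (Lewis, 1978; Bourgain, Lindenstrauss and Milman, 1989).

### 1.2 Our contributions

**Primary contribution.** We determine, up to logarithmic factors, the worst-case regret under $L_1$ bracketing entropy for every exponent $p>0$, with and without convexity (Theorems 2–4). In the convex case, the number of actions enters only through the entropy and logarithmic factors.

**Comparison to previous work.** For fixed $K$, our entropy condition is implied by each of the two used by BCL. For convex classes, Theorem 2 improves on GPE for all $p>1$ and on $\varepsilon$-greedy for all $p<2$. These gains are statistical only: both algorithms of BCL are oracle-efficient, and ours is not.

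**Secondary contributions.** Theorem 1 is a statement about convex sets of densities that may be useful elsewhere. Its proof borrows decoding by medians from CountSketch (Charikar, Chen and Farach-Colton, 2002), and the pairing of entropy with Fano's inequality from Yang and Barron (1999). Estimating each link of a chain by its own robust estimator is a known idea, see Bartl and Mendelson (2025). The proof of Theorem 4 opposes a null environment to planted ones, as do Marinov and Zimmert (2021).

### 1.3 Setting

Contexts $W_t\in\mathcal W$ are i.i.d. with unknown law $P$. After seeing $W_t$, the learner picks $A_t\in[K]$, with $K\ge2$. It receives $Y_t\in[0,1]$, drawn from a fixed conditional law with mean $\mu(A_t,W_t)$.

A policy is a measurable $f:[K]\times\mathcal W\to[0,1]$ with $\sum_af(a,w)=1$. Let $\nu$ be the product of the counting measure on $[K]$ and $P$, and put
$$\|h\|\doteq\int|h|\,d\nu,\qquad \mathcal V(h)\doteq\int h\mu\,d\nu,\qquad \mathcal V^*\doteq\sup_{f\in\mathcal F}\mathcal V(f),\qquad \mathrm{Reg}_T\doteq T\mathcal V^*-\sum_{t\le T}Y_t .$$
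Policies have norm one, and $|\mathcal V(h)|\le\|h\|$.

The bracket $[h,h']$ is the set of functions lying pointwise between $h$ and $h'$, and its size is $\|h'-h\|$. We write $H(u)$ for the logarithm of the least number of brackets of size at most $u$ that cover $\mathcal F$.

The letter $C$ denotes an absolute constant that may change from line to line. All selections made by the algorithm are taken to be measurable. If $\mathcal F$ has a countable subclass that is sequentially dense for pointwise convergence, it suffices to work with rational convex combinations of that subclass.

## 2 Superposition Policy Elimination

GPE explores with any policy $g$ whose importance sampling ratio $\int f/g\,d\nu$ is at most $2K$ for all candidates $f$. Under $L_1$ entropy this criterion is too weak.

For an illustration, take two actions and uniform contexts on $(0,1)$, and identify a policy with its probability of action 2. Cut $(0,1)$ into $k$ equal intervals, and cut the first interval into $k$ equal cells. Let $\mathcal F$ be the convex hull of the indicators of the intervals and of all unions of cells. Rounding the values of a policy shows that $uH(u)\le C\log k$.

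The constant policy $g=1/k$ has ratio at most 3. Yet in $n=k^3$ rounds it tries action 2 only once per cell on average. A constant fraction of the cells is never tried, so values remain uncertain to order $n^{-1/3}$. The first interval needs more exploration because the class is richer there, and the ratio does not detect this.

The following theorem, proved in Appendix B, provides a policy that accounts for such differences.

**Theorem 1 (Exploration divides entropy).** *Let $\mathcal N$ be a finite set of policies whose convex hull can be partitioned into at most $e^{H}$ sets of diameter at most $u$, where $u>0$. For every integer $r\ge1$ there are a policy $g\in\operatorname{conv}\mathcal N$ and a partition of $\mathcal N$ into at most*
$$\exp\Big(C\,\frac Hr\,\log(2+r/u)\Big)$$
*cells such that any $f,f'$ in the same cell satisfy*
$$\big\|(|f-f'|-384\,r g)_+\big\|\le 2064\,u .$$

The idea is to superpose $r$ independent random policies with mean $g$. Their average lies in the convex hull, so $H$ nats describe it. This description carries at most $H/r$ nats about each of the $r$ policies. However, $r$ times the average equals any one of them plus a background of size about $rg$, so a few such descriptions reveal whatever rises above that background.

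This is the trade-off that importance sampling needs. A difference of size $rg$ carries weights of size $r$, and the theorem divides the corresponding entropy by the same factor.

We now describe the algorithm. It requires the following bound.

**Assumption 1 (Entropy condition).** The learner knows numbers $\gamma_n\ge n^{-1/2}$ such that $uH(u)\le n\gamma_n^2$ for all $u\in[\gamma_n,2]$.

Fix $\delta\in(0,1)$. In epoch $m\ge1$, set
$$n=2^m,\qquad \gamma=\gamma_n,\qquad \ell=\log(8Kn/\delta),\qquad R=\lceil\log_2(Kn)\rceil,$$
$$k_j=C_1(j+\ell)^2\,2^{-j}n\gamma,\qquad J=\min\{j\ge0:k_j<\log2\},\qquad x_m=C_2\ell^5\gamma .$$
Here $C_1$, and then $C_2$, are sufficiently large absolute constants.

For a threshold $b\ge0$, let $\psi_b(x)\doteq\int_0^1(|x|-sb)_+\,ds$. This is Huber's function, equal to $x^2/(2b)$ if $|x|<b$ and to $|x|-b/2$ otherwise. For functions $b\ge0$ and $h$, let
$$d_b(h)\doteq\int\psi_{b(z)}(h(z))\,d\nu(z).$$

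**Definition 1 (Plan).** Let $\mathcal N$ be a set of at most $e^{n\gamma}$ policies. A *plan* for $\mathcal N$ consists of

- a policy $g$ that is the average of $R$ members of $\mathcal N$, repetitions allowed;
- maps $\pi_0,\dots,\pi_J:\mathcal N\to\mathcal N$, with $\pi_0$ the identity and $|\pi_j(\mathcal N)|\le e^{k_j}$.

In particular $\pi_J$ is constant. The *cost* of the plan is
$$\max_{j<J}\ \max_{f\in\mathcal N}\ d_{2^jg}(\pi_jf-\pi_{j+1}f).$$

Given $n$ rounds played with $g$, we estimate values, up to a common additive constant, by
$$\widehat{\mathcal V}(f)\doteq\sum_{j<J}\frac1n\sum_tY_t\,\operatorname{clip}_{2^j}\!\left(\frac{(\pi_jf-\pi_{j+1}f)(A_t,W_t)}{g(A_t,W_t)}\right),\tag{1}$$
where $\operatorname{clip}_\tau$ is the projection onto $[-\tau,\tau]$. Below, an *empirical* distance or cost is obtained by replacing $P$ with the empirical law of the contexts collected in that step.

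**Algorithm 1 (Superposition Policy Elimination).** Set $\mathcal F_1=\mathcal F$. Epoch $m$ lasts $3n$ rounds.

1. *Net.* Play any policy of $\mathcal F_m$ for $n$ rounds. Let $\mathcal N$ be a maximal subset of $\mathcal F_m$ with pairwise empirical distances greater than $14\gamma$. Assign to each $f\in\mathcal F_m$ a neighbor in $\mathcal N$ at empirical distance at most $14\gamma$.
2. *Plan.* Play any policy of $\mathcal F_m$ for $n$ rounds. Choose a plan for $\mathcal N$ of least empirical cost.
3. *Exploration.* Play its policy $g$ for $n$ rounds and compute (1) on $\mathcal N$. Give each $f\in\mathcal F_m$ the estimate of its neighbor.
4. *Elimination.* Set
$$\mathcal F_{m+1}=\operatorname{conv}\Big\{f\in\mathcal F_m:\ \widehat{\mathcal V}(f)\ge\max_{\mathcal N}\widehat{\mathcal V}-3x_m\Big\}.$$

If $\ell\gamma>1$, or if step 1 returns more than $e^{n\gamma}$ policies, finish the epoch with any policy of $\mathcal F_m$ and set $\mathcal F_{m+1}=\mathcal F_m$.

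The algorithm plays only members of $\mathcal F$ and uses no uniform exploration.

### 2.1 Regret analysis

**Theorem 2 (High probability regret bound for convex classes).** *Let $\mathcal F$ be convex and satisfy Assumption 1. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge2$,*
$$\mathrm{Reg}_T\le C\log^5(8KT/\delta)\sum_{m\ge1:\,2^m\le T}2^m\gamma_{2^m}.$$
*In particular, if $H(u)\le cu^{-p}$ on $(0,2]$ with $c\ge1$, then*
$$\mathrm{Reg}_T\le C\log^5(8KT/\delta)\times\begin{cases}\sqrt{cT}&\text{if }p\le1,\\ c^{\frac1{p+1}}\,T^{\frac p{p+1}}&\text{if }p>1,\end{cases}$$
*for the respective choices $\gamma_n=\sqrt{2c/n}$ and $\gamma_n=(c/n)^{1/(p+1)}$.*

Taking $\delta=1/T$ gives the same rates in expectation. The proof, in Appendix C, has three parts.

1. Theorem 1, applied at all dyadic values of $r$ and $u/\gamma$, yields an exploration policy and maps $\pi_j$ of cost $\widetilde O(\gamma)$.
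2. That policy may mix too many members of $\mathcal N$ to be learned from $n$ contexts. Outside a set on which no policy of $\mathcal N$ has much mass, it is dominated by a multiple of an average of $R$ members. Such averages are few enough to be compared empirically.
3. The cost bounds both the bias and the variance of each clipped term in (1).

## 3 Lower bounds

In the lower bounds, $K=2$, the contexts are uniform on $(0,1)$, and the learner may know this. The proofs are in Appendix D.

**Theorem 3 (Convex classes).** *For every $p>0$ there are a convex class with $H(u)=O(u^{-p})$ and a constant $c_p>0$ with the following property. For all large $T$, every algorithm, even one that observes the rewards of both actions, has*
$$E[\mathrm{Reg}_T]\ge c_p\,T^{\frac12\vee\frac p{p+1}}$$
*for some reward distribution.*

**Theorem 4 (General classes).** *Let $p>0$.*

*(i) There are a class of deterministic policies with $H(u)=O(u^{-p})$ and a constant $c_p>0$ with the following property. For all large $T$, every bandit algorithm has*
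$$E[\mathrm{Reg}_T]\ge c_p\,T^{\frac{p+1}{p+2}}/\log T$$
*for some reward distribution whose optimal measurable policy belongs to the class.*

*(ii) For every fixed $K$, expected regret $O(T^{\frac{p+1}{p+2}})$ is attainable against any class with $H(u)=O(u^{-p})$, without knowledge of $P$.*

The brackets used in (i) have indicator endpoints, so the class has $L_q$ bracketing exponent $qp$ for every finite $q\ge1$. Hence no bound $O(u^{-s})$ on $L_q$ bracketing entropy, however small $s>0$, guarantees $\sqrt T$ regret by itself. Under the $L_2$ condition of BCL with exponent $s$, the regret exponent can be $\frac{s+2}{s+4}$. For $p<1$ the class is Donsker by the theorem of Ossiander (1987).

## 4 Examples of policy classes

### 4.1 Policies of bounded variation

BCL form policies whose $K$ components lie in a base class $\mathcal F_0$. If $\mathcal F_0$ is convex, so is the policy class, and
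$$H(u)\le K\log N_{[\,]}\big(u/K,\mathcal F_0,L_1(P)\big),$$
where $N_{[\,]}$ denotes the bracketing number.

In their additive model, each component is a sum of a bounded number of bounded monotone functions of one coordinate. Monotone functions into $[0,1]$ have $L_1$ bracketing entropy $O(1/u)$ under every distribution (van der Vaart and Wellner, 1996, Theorem 2.7.5).

For càdlàg functions on $[0,1]^d$ of bounded sectional variation, Lemma 4 of BCL gives $L_2(P)$ bracketing entropy $O(u^{-1}\log^{2d-1}(1/u))$ when $P$ has a bounded density.

In both cases Theorem 2 gives regret $\widetilde O(K\sqrt T)$, for fixed dimension and variation bound. The guarantee for GPE covers neither class when the contexts have a density, because steps at different locations form an infinite separated set in $L_\infty(P)$. For the same reason, the entropy bound in Lemma 2 of BCL cannot hold in supremum norm.

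### 4.2 Many actions

Let the actions be doses on a grid, with $f(a,w)=\int_{(a-1)/K}^{a/K}\phi(s,w)\,ds$. Let $\phi$ range over the conditional densities in a Hölder ball of smoothness $\alpha$ on $[0,1]^{d+1}$. This class is convex, and $H(u)=O(u^{-(d+1)/\alpha})$ uniformly in $K$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $\alpha\ge d+1$, the regret is at most $\sqrt T$ times a polylogarithm of $KT$.

For the full simplex without contexts, $H(u)\le K\log(C/u)$, and Theorem 2 recovers $\widetilde O(\sqrt{KT})$.

## 5 Conclusion

Under an $L_1$ entropy bound, convexity is a statistical assumption. With it, bandit feedback and full information have the same worst-case regret exponent. Without it, running Exp4 on a net is already optimal up to a logarithmic factor.

Algorithm 1 searches over exponentially many plans, and we do not know whether its rate can be reached with polynomially many calls to the oracles of BCL. Our optimality claims concern $L_1$ entropy. For $p>1$ we have not shown that Theorem 2 remains optimal under stronger norms.

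## A Notation

We write $\mathsf I$ for mutual information in nats, and $\Delta_b(h)\doteq\|(|h|-b)_+\|$. The definitions give
$$\Delta_{b+b'}(h+h')\le\Delta_b(h)+\Delta_{b'}(h'),\qquad d_{b+b'}(h+h')\le d_b(h)+d_{b'}(h'),\tag{2}$$
$$\lambda\,\psi_{\lambda b}(x)=\int_0^\lambda(|x|-sb)_+\,ds\ \ge\ \psi_b(x)\qquad(\lambda\ge1),\tag{3}$$
$$(|x|-b)_+\le\psi_b(x)\le|x|,\qquad \min(|x|,b)^2\le2b\,\psi_b(x).\tag{4}$$

We use Bernstein's inequality in the following form. Let $\widehat a$ be the average of $n$ i.i.d. variables with mean $a$, second moment at most $v$, and deviations from $a$ at most $\beta$. Then, with probability at least $1-2e^{-x}$,
$$|\widehat a-a|\le\sqrt{2vx/n}+\beta x/(3n).\tag{5}$$
For variables in $[0,2]$ we may take $v=2a$ and $\beta=2$, which gives
$$|\widehat a-a|\le a/2+3x/n.\tag{6}$$

## B Proof of the exploration theorem

Throughout this appendix, $\mathcal N,H,u,r$ are as in Theorem 1. Let $L$ be the least odd integer such that $L\ge5$ and $2^{L/2}\ge96r/u$. Then $L\le C\log(2+r/u)$.

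### B.1 Superposition

**Lemma 1.** *Let $F$ be a random element of $\mathcal N$ and $g=E[F]$. There is a finitely valued random function $\widehat F$, generated from $F$ and independent randomness, such that*
$$\mathsf I(F;\widehat F)\le LH/r\qquad\text{and}\qquad E\big[\Delta_{96rg}(\widehat F-F)\big]\le129u .$$

*Proof.* **Construction.** Let $F_1=F$, let $F_2,\dots,F_r$ be independent copies of $F$, and put $X=r^{-1}\sum_iF_i\in\operatorname{conv}\mathcal N$. Let $Q$ be the index of the set of the partition that contains $X$, and let $\bar X=E[X\mid Q]$. Then $E[\bar X]=g$. Moreover $\|X-\bar X\|\le u$, since $\bar X$ is an average of points in the same set as $X$.

Repeat this construction $L$ times, keeping $F_1=F$ and redrawing $F_2,\dots,F_r$. This gives $Q_1,\dots,Q_L$, which are i.i.d. given $F$, and the corresponding $\bar X_1,\dots,\bar X_L$. Let $\widehat F$ be the pointwise median of $r\bar X_1,\dots,r\bar X_L$.

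**Control of the information.** The $F_i$ are i.i.d. and $Q$ is a symmetric function of them. Therefore
$$r\,\mathsf I(F;Q)=\sum_i\mathsf I(F_i;Q)\le\mathsf I(F_1,\dots,F_r;Q)\le H .$$
By data processing and conditional independence,
$$\mathsf I(F;\widehat F)\le\mathsf I(F;Q_1,\dots,Q_L)\le L\,\mathsf I(F;Q)\le LH/r.$$

**Control of the error.** Fix $z\in[K]\times\mathcal W$ and $t>0$. Conditioning on $F$ always means conditioning on the whole policy. Put
$$U=r|X(z)-\bar X(z)|,\qquad B=\{U>t/2\},\qquad \xi=\big|\Pr(B\mid F)-\Pr(B)\big| .$$
Since $E[U]\le2rg(z)$, Markov's inequality gives $\Pr(B)\le4rg(z)/t$.

The variables $\Pr(B\mid F_i)-\Pr(B)$ are the projections of $\mathbf 1_B$ onto $r$ mutually orthogonal subspaces of $L_2$. By symmetry they have equal norms. Bessel's inequality gives
$$E[\xi^2]\le\Pr(B)/r.\tag{7}$$

We have $|r\bar X(z)-F(z)|\le U+\sum_{i\ge2}F_i(z)$. The last sum is independent of $F$ and has mean at most $rg(z)$. Hence
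$$q\doteq\Pr\big(|r\bar X(z)-F(z)|>t\,\big|\,F\big)\le\Pr(B\mid F)+\frac{2rg(z)}t\le\frac{6rg(z)}t+\xi .$$
The median errs by more than $t$ only if more than half of the $L$ copies do. Given $F$, this has probability at most
$$\min\{1,(4q)^{L/2}\}\le\Big(\frac{48rg(z)}t\Big)^{L/2}+\min\{1,(8\xi)^{L/2}\}\le\Big(\frac{48rg(z)}t\Big)^{L/2}+64\xi^2 .$$

Take expectations, use (7), and integrate over $t>96rg(z)$:
$$E\big(|\widehat F(z)-F(z)|-96rg(z)\big)_+\le\frac{96rg(z)\,2^{-L/2}}{L/2-1}+\frac{128}rE[U]\le u\,g(z)+128\,E|X(z)-\bar X(z)| .$$
Integrating with respect to $\nu$ gives $129u$. ∎

### B.2 Proof of Theorem 1

Call a set $S\subset\mathcal N$ *separated for $g$* if $\Delta_{192rg}(f-f')>1032u$ for all distinct $f,f'\in S$. Let $M\ge2$ be the least integer with $\log M>6LH/r$. We claim that for some $g\in\operatorname{conv}\mathcal N$, no set of size $M$ is separated.

**A fixed point.** Suppose the claim is false. For a probability vector $\lambda$ on $\mathcal N$, let $g_\lambda$ be its mean. For each $S\subset\mathcal N$ of size $M$, put
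$$\omega_S(\lambda)=\Big(\min_{f\ne f'\in S}\Delta_{192rg_\lambda}(f-f')-1032u\Big)_+ .$$
These functions are continuous and, by hypothesis, never vanish simultaneously. By Brouwer's theorem, the map
$$\lambda\mapsto\frac{\sum_S\omega_S(\lambda)\operatorname{Unif}(S)}{\sum_S\omega_S(\lambda)}$$
has a fixed point $\lambda$.

Draw $S$ with probability proportional to $\omega_S(\lambda)$, and then draw $F$ uniformly from $S$. The law of $F$ is $\lambda$. Thus $S$ is almost surely separated for $g=E[F]$.

**Decoding.** Let $\widehat F$ be given by Lemma 1. With probability at least $3/4$, we have $\Delta_{96rg}(\widehat F-F)\le516u$. On this event, (2) shows that no other member of $S$ satisfies the same inequality. So $F$ can be recovered from $(S,\widehat F)$ with probability at least $3/4$.

Let $h_2$ be the binary entropy function. Fano's inequality gives
$$\mathsf I(F;\widehat F\mid S)\ge\log M-h_2(1/4)-\tfrac14\log(M-1)\ge\tfrac16\log M .$$
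The last step follows from $h_2(1/4)<0.563$, directly for $M=2$ and through $\frac7{12}\log M>0.563$ for $M\ge3$.

On the other hand, $\widehat F$ is independent of $S$ given $F$, so
$$\mathsf I(F;\widehat F\mid S)\le\mathsf I(S,F;\widehat F)=\mathsf I(F;\widehat F)\le LH/r .$$
This contradicts the choice of $M$ and proves the claim.

**End of the proof.** Take $g$ as in the claim and a maximal set separated for $g$. This set has at most $M-1\le e^{6LH/r}$ members. Assign each $f\in\mathcal N$ to a member $f'$ with $\Delta_{192rg}(f-f')\le1032u$. By (2), the resulting cells have the stated property. ∎

## C Regret analysis of Algorithm 1

### C.1 Learning a net

The next lemma does not use convexity. We write $\|\cdot\|_n$ for the empirical norm based on $n$ contexts.

**Lemma 2.** *Let $\ell\ge2$ and $\max\{H(\gamma),\ell\}\le n\gamma$. With probability at least $1-e^{-\ell}$, both of the following hold.*

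1. *Every subset of $\mathcal F$ with pairwise empirical distances greater than $14\gamma$ has at most $e^{H(\gamma)}$ members.*
2. *All $f,f'\in\mathcal F$ with $\|f-f'\|_n\le14\gamma$ satisfy $\|f-f'\|\le110\gamma$.*

*Proof.* Fix a minimal cover by brackets of size at most $\gamma$, and a representative from $\mathcal F$ in each bracket. Apply (6) with $x=4n\gamma$ to the functions

- $w\mapsto\min\{2,\sum_a(h'-h)(a,w)\}$, for each bracket $[h,h']$;
- $w\mapsto\sum_a|f-f'|(a,w)$, for each pair of representatives.

There are at most $2e^{2n\gamma}$ of them, so the total failure probability is at most $4e^{-2n\gamma}\le e^{-\ell}$.

On the complementary event, two policies in a common bracket are at empirical distance at most $\frac32\gamma+12\gamma\le14\gamma$. This gives the first assertion.

If $\|f-f'\|_n\le14\gamma$, the representatives of $f$ and $f'$ are at empirical distance at most $42\gamma$. Their true distance is then at most $2(42+12)\gamma=108\gamma$. This gives the second assertion. ∎

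### C.2 Shortening a mixture

**Lemma 3.** *Let $\mathcal N$ be a finite set of policies such that every point of $\operatorname{conv}\mathcal N$ is within distance $\eta$ of $\mathcal N$. Let $R\ge1$ be an integer with $K2^{-R}\le\eta$, and let $\bar g\in\operatorname{conv}\mathcal N$. There are an average $g$ of $R$ members of $\mathcal N$ and a set $Z\subset[K]\times\mathcal W$ such that*
$$\bar g\le4Rg\ \text{ outside }Z,\qquad\int_Zf\,d\nu\le10R\eta\ \text{ for all }f\in\mathcal N .$$

*Proof.* We construct decreasing sets $Z_i$ with $\nu(Z_i)\le v_i\doteq K2^{-i}$, starting from $Z_0=[K]\times\mathcal W$.

Given $Z_i$, put $\theta=\eta/v_i$ and let $f_i$ maximize $\int_{Z_i}\log(f+\theta)\,d\nu$ over $\operatorname{conv}\mathcal N$. This is an exploration policy in the sense of Dudík et al. (2011) for the region $Z_i$. Indeed, first-order optimality gives
$$\int_{Z_i}\frac{f+\theta}{f_i+\theta}\,d\nu\le\nu(Z_i)\le v_i\qquad(f\in\mathcal N).$$
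Thus $G_i=\{z\in Z_i:f_i(z)\le8\theta\}$ satisfies $\int_{G_i}f\,d\nu\le9\theta v_i=9\eta$ for all $f\in\mathcal N$.

Choose $h_i\in\mathcal N$ within distance $\eta$ of $(\bar g+f_i)/2$, and set
$$Z_{i+1}=\{z\in Z_i\setminus G_i:\ 4h_i(z)<\bar g(z)+f_i(z)\}.$$
On this set, $(\bar g+f_i)/2-h_i>f_i/4>2\theta$. Therefore $\nu(Z_{i+1})\le\eta/(2\theta)=v_{i+1}$.

Finally, let $g=R^{-1}\sum_{i<R}h_i$ and $Z=Z_R\cup\bigcup_{i<R}G_i$. Policies are bounded by one, so $\int_Zf\,d\nu\le\eta+9R\eta$. A point outside $Z$ lies in $Z_i\setminus(G_i\cup Z_{i+1})$ for some $i<R$, and there $\bar g\le4h_i\le4Rg$. ∎

### C.3 Existence of a plan of small cost

In this subsection and the next, we consider an epoch with $\ell\gamma\le1$. Then
$$\ell\le1/\gamma\le n\gamma\le n\le e^\ell,$$
so $R,J\le C\ell$. Assumption 1 gives $H(\gamma)\le n\gamma$, so Lemma 2 applies.

**Lemma 4.** *Let $\mathcal F$ be convex. Let $\mathcal N\subset\mathcal F$ have at most $e^{n\gamma}$ members, and suppose that every point of $\operatorname{conv}\mathcal N$ is within distance $110\gamma$ of $\mathcal N$. Then $\mathcal N$ has a plan of cost at most $C\ell^4\gamma$.*

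*Proof.* **The maps.** By convexity, $\operatorname{conv}\mathcal N\subset\mathcal F$. For every $u\ge\gamma$, this hull can therefore be partitioned into at most $\exp(n\gamma^2/u)$ sets of diameter at most $u$. This follows from Assumption 1 if $u\le2$, and one set suffices if $u>2$.

For $0\le i<j\le J$, apply Theorem 1 with $r=2^i$ and $u=2^{j-i}\gamma$. We obtain a policy $g_{ij}$ and a partition of $\mathcal N$ into at most $\exp(C(j+\ell)2^{-j}n\gamma)$ cells.

For fixed $j\ge1$, take the common refinement of these $j$ partitions and of a partition into at most $\exp(2^{-j}n\gamma)$ sets of diameter at most $2^j\gamma$. It has at most $e^{k_j}$ cells if $C_1$ is large enough. Let $\pi_j$ send each cell to one of its members. Then $h=f-\pi_jf$ satisfies
$$\|h\|\le2^j\gamma,\qquad\Delta_{384\cdot2^ig_{ij}}(h)\le2064\cdot2^{j-i}\gamma\quad(i<j).\tag{8}$$

**The policy.** Let $\bar g$ be the average of the at most $J^2$ policies $g_{ij}$. Apply Lemma 3 with $\eta=110\gamma$, noting that $K2^{-R}\le1/n\le\eta$. This gives $g$ and $Z$. Outside $Z$, we have $384g_{ij}\le\kappa g$ for all $i,j$, where
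$$\kappa\doteq1536RJ^2\le C\ell^3.$$

**The cost.** Split the integral in (3) at $s=1,2,4,\dots,2^{j-1}$. This gives, pointwise,
$$\psi_{2^j\kappa g}(h)\le2^{-j}|h|+\sum_{i<j}2^{i-j}\big(|h|-2^i\kappa g\big)_+ .$$
By (8), the integral of the right side outside $Z$ is at most $(1+2064j)\gamma$. On $Z$ we use $\psi_{2^j\kappa g}(h)\le|h|\le f+\pi_jf$, whose integral over $Z$ is at most $20R\eta$. Therefore
$$d_{2^j\kappa g}(f-\pi_jf)\le C\ell\gamma .$$
This also holds for $j=0$, since $\pi_0$ is the identity. By (3) and then (2), for all $j<J$,
$$d_{2^jg}(\pi_jf-\pi_{j+1}f)\le3\kappa\,d_{3\cdot2^j\kappa g}(\pi_jf-\pi_{j+1}f)\le C\kappa\ell\gamma\le C\ell^4\gamma .$$
∎

### C.4 Accuracy within one epoch

**Lemma 5.** *Conditionally on the earlier epochs, with probability at least $1-3e^{-\ell}$, steps 1–4 are carried out and there is a number $\zeta$ such that*
$$|\widehat{\mathcal V}(f)+\zeta-\mathcal V(f)|\le x_m\qquad\text{for all }f\in\mathcal F_m .$$

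*Proof.* **Step 1.** Work on the event of Lemma 2. Then $|\mathcal N|\le e^{n\gamma}$, and each $f\in\mathcal F_m$ is within distance $110\gamma$ of its neighbor. Since $\mathcal F_m$ is convex, it contains $\operatorname{conv}\mathcal N$. So Lemma 4 applies.

**Step 2.** Condition on $\mathcal N$. The cost of any plan is a maximum of expectations of functions
$$w\mapsto\sum_a\psi_{2^jg(a,w)}\big((f-f')(a,w)\big)\in[0,2],$$
where $j<J$, $f,f'\in\mathcal N$, and $g$ is an average of $R$ members of $\mathcal N$. Over all plans, there are at most $J|\mathcal N|^{R+2}$ such functions.

Apply (6) to each of them with $x=(R+2)n\gamma+\ell+\log(2J)\le C\ell n\gamma$. With probability at least $1-e^{-\ell}$, the empirical cost of every plan differs from its true cost by at most half the true cost plus $C\ell\gamma$. By Lemma 4, the selected plan then has true cost at most $C\ell^4\gamma$.

**Step 3.** Condition on the selected plan. Fix $j<J$ and $h=\pi_jf-\pi_{j+1}f$. Put $\tau=2^j$ and $\bar h=\operatorname{sign}(h)\min(|h|,\tau g)$.

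The corresponding summands in (1) are i.i.d. and bounded by $\tau$ in absolute value. Their mean is $\mathcal V(\bar h)$, since $\bar h$ vanishes wherever $g$ does. By (4), their bias and their second moment are bounded respectively by
$$|\mathcal V(\bar h)-\mathcal V(h)|\le d_{\tau g}(h),\qquad\int_{g>0}\frac{\bar h^2}g\,d\nu\le2\tau\,d_{\tau g}(h).$$
By (5), with probability at least $1-2e^{-x}$, their average is within
$$2d_{\tau g}(h)+2\tau x/n$$
of $\mathcal V(h)$.

For this $j$ there are at most $e^{k_j+k_{j+1}}$ functions $h$, so we take $x=k_j+k_{j+1}+\ell+\log(2J)$. Since $k_j\ge\log2$ and $k_{j+1}\le2k_j$, we have $x\le C\ell k_j$, and hence $\tau x/n\le C\ell^3\gamma$. With probability at least $1-e^{-\ell}$, every such average, for every $j$, is therefore accurate to $C\ell^4\gamma$.

Let $\zeta$ be the value of the single policy in the range of $\pi_J$. Summing over $j$ gives
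$$|\widehat{\mathcal V}(f)+\zeta-\mathcal V(f)|\le C\ell^5\gamma\qquad(f\in\mathcal N).$$
Passing to neighbors adds $110\gamma$. The claim follows if $C_2$ is large enough. ∎

### C.5 Proof of Theorem 2

We have $3e^{-\ell}\le\delta2^{-m-1}$. So with probability at least $1-\delta/2$, the conclusion of Lemma 5 holds in every epoch with $\ell\gamma\le1$. On this event we show by induction that
$$\sup_{\mathcal F_{m+1}}\mathcal V=\mathcal V^*,\qquad\inf_{\mathcal F_{m+1}}\mathcal V\ge\mathcal V^*-5x_m.\tag{9}$$

Suppose that $\sup_{\mathcal F_m}\mathcal V=\mathcal V^*$. If $\ell\gamma>1$, then $\mathcal F_{m+1}=\mathcal F_m$ and $x_m\ge1$, so (9) is immediate.

Otherwise, $\max_{\mathcal N}\widehat{\mathcal V}+\zeta$ is within $x_m$ of $\mathcal V^*$. Every $f\in\mathcal F_m$ with $\mathcal V(f)\ge\mathcal V^*-x_m$ then passes the test of step 4, and every $f$ that passes has $\mathcal V(f)\ge\mathcal V^*-5x_m$. Since $\mathcal V$ is linear, taking the convex hull preserves both bounds. This proves (9).

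Let $g_t$ be the policy played in round $t$. Epoch 1 has six rounds. Epoch $m+1$ has $6\cdot2^m$ rounds, uses only policies of $\mathcal F_{m+1}$, and starts by time $T$ only if $2^m\le T$. Hence
$$\sum_{t\le T}\big(\mathcal V^*-\mathcal V(g_t)\big)\le6+30\sum_{m\ge1:\,2^m\le T}2^mx_m .$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}\big(\mathcal V(g_t)-Y_t\big)\le\sqrt{2T\log\big(2T(T+1)/\delta\big)} .$$
This term is absorbed in the stated bound because $\gamma_n\ge n^{-1/2}$. The polynomial rates follow by summing geometric series of ratio at least $\sqrt2$. ∎

## D Proofs of the results of Section 3

In the lower bounds, we identify a policy with its probability of playing action 2. The norm $\|\cdot\|$ of a difference of policies is then twice its norm in $L_1(0,1)$. Action 1 always pays a Bernoulli$(1/2)$ reward. Constants may depend on $p$.

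In every environment below, the class contains an optimal measurable policy. The expected regret is therefore the expected sum of the nonnegative gaps $\max_a\mu(a,W_t)-\mu(A_t,W_t)$.

### D.1 Proof of Theorem 3

**The class.** For $j\ge1$, cut $I_j=[2^{-j},2^{1-j})$ into $s_j=\lceil2^{jp}\rceil$ equal cells. Let $\mathcal F$ consist of all $[0,1]$-valued functions that are constant on each cell. This class is convex.

Fix $i\ge1$. Use the bracket $[0,1]$ on $(0,2^{-i})$. On each cell of $I_j$ with $j\le i$, use a grid of mesh $4^{j-i}$. The resulting brackets have integrated width
$$2^{-i}+\sum_{j\le i}2^{-j}4^{j-i}\le3\cdot2^{-i}.$$
The logarithm of their number is $\sum_{j\le i}s_j(i-j)\log4=O(2^{ip})$. Thus $H(u)=O(u^{-p})$.

**The regret.** The class contains the two constant deterministic policies. The classical two-point argument, with action 2 of mean $1/2\pm cT^{-1/2}$, gives a lower bound of order $\sqrt T$.

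For the other bound, let $j$ be the least integer with $s_j2^j\ge2T$. Then $2^{-j}\ge cT^{-1/(p+1)}$, and each cell of $I_j$ has probability at most $1/(2T)$. Attach an independent fair bit to each of these cells. Action 2 pays that bit on the cell, and a Bernoulli$(1/2)$ reward outside $I_j$.

In any round, with probability at least $2^{-j-1}$, the context falls in a cell of $I_j$ not visited before. The learner then picks the worse action with probability $1/2$, and the gap is $1/2$. Averaged over the bits, the expected regret is at least $T2^{-j}/8\ge c'T^{p/(p+1)}$. ∎

### D.2 Proof of Theorem 4

**The class.** For $j\ge1$, put $b_j=\lceil(2p+5)j\rceil$ and $s_j=\lceil2^{pj}/j\rceil$. Cut each dyadic interval $I$ of length $2^{-j}$ into $2^{b_j}$ equal cells, labeled by the elements of the field of that size. Fix a subset $\mathbb A_j$ containing one quarter of the field.

For a polynomial $\theta$ of degree less than $s_j$, let $S_{I,\theta}$ be the union of the cells of $I$ whose label $x$ satisfies $\theta(x)\in\mathbb A_j$. If $\theta$ is uniformly random, any $s_j$ distinct cells of $I$ belong to $S_{I,\theta}$ independently, each with probability $1/4$. Let $\mathcal F$ consist of the zero function and the indicators of all the sets $S_{I,\theta}$, over all levels $j$.

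Fix $i\ge1$. The zero function and the members of level $j\ge i$ lie in the $2^i$ brackets $[0,\mathbf 1_I]$, with $I$ dyadic of length $2^{-i}$. The remaining members number at most $\sum_{j<i}2^{j+b_js_j}=\exp(O(2^{pi}))$, and each gets its own bracket. Thus $H(u)=O(u^{-p})$.

**The null environment.** Given $T$, let $j=\lfloor\log_2T/(p+2)\rfloor$ and $s=s_j$. For large $T$, we have $s\ge2$ and $2^{-j}T\ge16s$. Moreover $T^22^{-b_j}\to0$.

Under $\Pr_0$, action 2 pays a Bernoulli$(1/4)$ reward everywhere. For each dyadic interval $I$ of length $2^{-j}$, let $N_I$ count the rounds with $W_t\in I$ and $A_t=2$. Then
$$E_0[\mathrm{Reg}_T]=\tfrac14\sum_IE_0[N_I].$$
If this is at least $2^js/16\ge2^{(p+1)j}/(16j)$, assertion (i) holds. Otherwise some interval $I$ has $E_0[N_I]\le s/4$, and hence $\Pr_0(N_I<s)\ge3/4$.

**The planted environments.** For this interval $I$, let $\Pr_\theta$ agree with $\Pr_0$, except that action 2 pays $\mathbf 1_{S_{I,\theta}}(w)$ when $w\in I$. The optimal policy is then $\mathbf 1_{S_{I,\theta}}\in\mathcal F$. Let $\overline{\Pr}$ be the average of $\Pr_\theta$ over uniform $\theta$.

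With probability $1-o(1)$, the $T$ contexts lie in distinct cells of level $j$. Fix such contexts. A trajectory with $N_I<s$ reveals the membership of fewer than $s$ distinct cells, so it has the same probability under $\overline{\Pr}$ as under $\Pr_0$. Therefore
$$\overline{\Pr}(N_I<s)\ge3/4-o(1).$$

Let $G$ count the rounds with $W_t\in S_{I,\theta}$. By pairwise independence of the cells and Chebyshev's inequality, $S_{I,\theta}$ has measure at least $2^{-j}/5$ with probability $1-o(1)$. Given $\theta$, the variable $G$ is binomial. Hence $G\ge2^{-j}T/8$ with probability $1-o(1)$.

Each of these $G$ rounds in which action 1 is played has gap $1/2$. So for large $T$,
$$\overline E[\mathrm{Reg}_T]\ge\tfrac12\,\overline E\big[(G-N_I)_+\big]\ge\tfrac12\cdot\tfrac12\cdot\frac{2^{-j}T}{16}\ge\frac{T^{(p+1)/(p+2)}}{64}.$$
Some $\theta$ attains at least this average, which proves (i).

**The upper bound.** For $n=2^m$, use the first $n$ contexts to build a net of $\mathcal F$ as in step 1 of Algorithm 1, now with $\gamma=n^{-1/(p+2)}$. For large $n$, Lemma 2 applies with $\ell=\log n$. With probability at least $1-1/n$, the net has at most $e^{H(\gamma)}$ members and approximates $\mathcal F$ within $110\gamma$.

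During rounds $n+1,\dots,2n$, run Exp4 on this net together with the uniform policy. With $N$ policies, its expected regret over $n$ rounds is $O(\sqrt{Kn\log N})$ (Auer et al., 2002). These rounds therefore contribute
$$O\big(1+n\gamma+\sqrt{Kn\gamma^{-p}}\big)=O\big(n^{\frac{p+1}{p+2}}\big).$$
Summing over $m$ proves (ii). ∎
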